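\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[top=2.8cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[An explicit null control for the Wentzell heat equation]{A short proof of boundary null controllability for the one-dimensional heat equation with a Wentzell condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The heat equation on $(0,1)$, with a Dirichlet control at $x=0$ and the Wentzell condition $au_{xx}+du_x-bu=0$, $ad>0$, at $x=1$, is null controllable in every time $T>0$ for initial data in the dual of the energy space. We give a short proof of this theorem of Chorfi, Ismailov, Maniar and \"Oner. First, we recall why the problem is well posed. Then we write down a control, built from the standard bump function and the odd spatial moments of the uncontrolled solution. One Cauchy estimate shows that its series converges, and integration by parts shows that it works. No eigenvalue asymptotics, gap condition, biorthogonal family or Carleman estimate is used. Finally, we show that truncating the series leaves a geometrically small final state.
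\end{abstract}

\maketitle

\section{Introduction}
Fix a final time $T>0$ and real numbers $a,b,d$ with $ad>0$. This note is about steering to zero the solution of
\begin{equation}\label{sys}
\begin{cases}
u_t(x,t)=u_{xx}(x,t), & 0<x<1,\ 0<t<T,\\
u(0,t)=f(t), & 0<t<T,\\
au_{xx}(1,t)+du_x(1,t)-bu(1,t)=0, & 0<t<T,\\
u(\cdot,0)=u_0,\quad u(1,0)=u_{0,1},
\end{cases}
\end{equation}
by a control $f\in L^2(0,T)$. The third line is read as the evolution equation $au_t+du_x-bu=0$ at $x=1$, which is why the boundary value has an initial datum of its own. Chorfi, Ismailov, Maniar and \"Oner \cite{CIMO} proved that a null control exists for every $T>0$ and every initial datum in a space $\mathcal H$ of $H^{-1}$ type. Our aim is a simpler proof of this result, in the same space and for the same parameters.

Conditions of this kind arose in the theory of diffusion processes \cite{We59}. In heat conduction they describe a boundary that can store heat; see \cite{Go06} for a derivation.

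Their controllability has been approached in several ways. Kumpf and Nickel \cite{KN04} obtained approximate controllability in one dimension. Maniar, Meyries and Schnaubelt \cite{MMS17} and Chorfi et al.\ \cite{CEKM23} used Carleman estimates to get null controllability in the presence of surface diffusion, with interior and boundary controls respectively. Hansen and Martinez \cite{HM15} treated a rod with an interior point mass by the moment method. The proof in \cite{CIMO}, the only one we know for \eqref{sys}, also follows the moment method of Fattorini and Russell \cite{FR71,FR74}. It takes the eigenvalue asymptotics from \cite{KI15}, obtains a biorthogonal family from M\"untz's theorem, and bounds that family by the estimates of \cite{FR74}. Nonpositive eigenvalues are handled by a further shift.

For static boundary conditions there is a more direct line of work, based on cutoffs in time and power series in space. It goes back to Jones \cite{Jo77} and Littman \cite{Li78}. Its most explicit form is the flatness approach of Martin, Rosier and Rouchon \cite{MRR14,MRR16}, which is the closest earlier work to ours. They let the solution evolve freely for a while, multiply its trace at the uncontrolled end by a Gevrey cutoff, and rebuild a trajectory from that trace as a series. They then check that this series solves the equation and joins the free solution. This uses a growth estimate for the eigenvalues and a bound for the traces of the eigenfunctions (see \cite[Section 2.2]{MRR16}, which allows rough coefficients but not dynamic conditions). Ervedoza and Zuazua \cite{EZ11} use a related series, generated by a bump function, to deduce observability for heat equations from observability for wave equations.

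Here we expand at the \emph{controlled} end, and we expand the eigenfunctions rather than the trajectory. Let $v$ be the solution of \eqref{sys} with $f=0$, and put
\begin{equation}\label{rho}
\rho(t)=\exp\Big(-\frac1t-\frac1{T-t}\Big),\qquad I=\int_0^T\rho(t)\,dt .
\end{equation}
We prove that
\begin{equation}\label{formula}
f(t)=-\frac1I\sum_{k=0}^\infty\frac1{(2k+1)!}\,\frac{d^k}{dt^k}\bigg[\rho(t)\Big(\int_0^1x^{2k+1}v(x,t)\,dx+\frac ad\,v(1,t)\Big)\bigg]
\end{equation}
is a null control. The idea is that the source $-I^{-1}\rho v$, if it were allowed to act on the whole state, would produce the trajectory $(1-I^{-1}\int_0^t\rho)\,v$, which vanishes at time $T$. Taylor's formula at $x=0$ and integration by parts in time turn this source into a boundary control with the same effect on each mode. No trajectory has to be constructed or matched, and no Gevrey class or preliminary smoothing is needed. The eigenvalues are never located or counted, and their signs play no role. The Wentzell condition serves only to define the eigenbasis.

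The individual ingredients are known. Expanding eigenfunctions in powers of the eigenvalue is a step of \cite{MRR16}. The Cauchy estimate for $\rho$ is the one behind Tychonoff's example \cite[Chapter 7]{John}, and the same kind of bump function is used in \cite{EZ11}. Starting from a control that one is not allowed to use, and then converting it, is the idea of the fictitious control method; see, e.g., \cite{CL14}. We have not found formula \eqref{formula}, or this way of verifying it, in the literature.

Section \ref{sec2} contains the standard functional setting, with proofs. The proof of null controllability is in Section \ref{sec3} and consists of Lemma \ref{cauchy} and Theorem \ref{main}. Section \ref{sec4} deals with truncated controls, and Section \ref{sec5} concludes.

\section{Well-posedness}\label{sec2}
We use the spaces of \cite{CIMO}. Throughout, $C$ denotes positive constants that depend only on $a,b,d$. Let $H=L^2(0,1)\oplus\mathbb R$, with
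\[
((v,v_1),(w,w_1))_H=\int_0^1vw\,dx+\frac ad\,v_1w_1 .
\]
Set $\omega=\max\{0,b/a\}$, and equip the energy space $H_1=\{V=(v,v(1)):v\in H^1(0,1),\ v(0)=0\}$ with the inner product
\[
(V,W)_{H_1}=\int_0^1(v'w'+\omega vw)\,dx+\frac ad\Big(\omega-\frac ba\Big)v(1)w(1).
\]
Since $\max|v|\le\|v'\|_{L^2}$, we have $\|v'\|_{L^2}\le\|V\|_{H_1}\le C\|v'\|_{L^2}$. The embedding $H_1\subset H$ is compact. It is also dense, because $H_1$ contains $C_c^\infty(0,1)\times\{0\}$ and $(x,1)$. The state space $\mathcal H$ is the dual of $H_1$ with pivot space $H$, and $\langle\cdot,\cdot\rangle$ is the pairing between $\mathcal H$ and $H_1$. In particular, $\mathcal H$ contains all data $(u_0,u_{0,1})\in H$. Finally, let
\[
\mathcal AV=\Big(v'',\ \frac{bv(1)-dv'(1)}a\Big),\qquad D(\mathcal A)=\{V\in H_1:v\in H^2(0,1)\}.
\]
Integration by parts gives
\begin{equation}\label{green}
((\omega-\mathcal A)V,W)_H=(V,W)_{H_1}\qquad(V\in D(\mathcal A),\ W\in H_1).
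\end{equation}
We shall need the odd monomials, regarded as elements of $H_1$:
\begin{equation}\label{Pk}
P_k=\frac{(x^{2k+1},1)}{(2k+1)!},\qquad \|P_k\|_{H_1}\le\frac C{(2k)!}\qquad(k\ge0).
\end{equation}

\begin{proposition}\label{basis}
There is an orthonormal basis $Z_n=(z_n,z_n(1))\in D(\mathcal A)$, $n\ge0$, of $H$ such that $\mathcal AZ_n=-\lambda_nZ_n$, where $\kappa_n:=\lambda_n+\omega$ is positive and tends to infinity. For $W\in H_1$ and $U\in\mathcal H$,
\begin{equation}\label{norms}
\|W\|_{H_1}^2=\sum_n\kappa_n(W,Z_n)_H^2,\qquad \|U\|_{\mathcal H}^2=\sum_n\kappa_n^{-1}\langle U,Z_n\rangle^2 .
\end{equation}
Moreover, with $\sigma_n:=z_n'(0)$,
\begin{equation}\label{taylor}
Z_n=\sigma_n\sum_{k=0}^\infty(-\lambda_n)^kP_k\qquad\text{in }H_1 .
\end{equation}
\end{proposition}

\begin{proof}
Define $K:H\to H_1$ by $(KF,W)_{H_1}=(F,W)_H$ for all $W\in H_1$. As an operator on $H$, it is compact, self-adjoint, positive and injective. By the spectral theorem, $H$ has an orthonormal basis of eigenvectors $Z_n$ of $K$, with eigenvalues $\kappa_n^{-1}>0$ tending to zero. Thus
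\[
(Z_n,W)_{H_1}=\kappa_n(Z_n,W)_H\qquad(W\in H_1).
\]
Hence $(\kappa_n^{-1/2}Z_n)$ is an orthonormal basis of $H_1$, which gives \eqref{norms}. Taking $w\in C_c^\infty(0,1)$ shows that $z_n''=-\lambda_nz_n$, where $\lambda_n=\kappa_n-\omega$. So $Z_n\in D(\mathcal A)$, and $\mathcal AZ_n=-\lambda_nZ_n$ by \eqref{green}. Since $z_n(0)=0$, the Taylor series of $z_n$ at $0$ is \eqref{taylor}. It converges in $C^1([0,1])$.
\end{proof}

For a smooth solution $U=(u,u(1,\cdot))$ of \eqref{sys} and a smooth $D(\mathcal A)$-valued function $\Phi=(\varphi,\varphi(1,\cdot))$, Green's formula reads $\frac d{dt}(U,\Phi)_H=(U,\Phi'+\mathcal A\Phi)_H+f\varphi_x(0,\cdot)$. This leads to the notion of solution in \cite[Definition 2.7]{CIMO}, which we write with the sign dictated by that formula.

\begin{definition}
Let $U_0\in\mathcal H$ and $f\in L^2(0,T)$. We call $U\in L^2(0,T;H)$ a \emph{solution by transposition} of \eqref{sys} if
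\begin{equation}\label{transp}
-\int_0^T(U,\Phi'+\mathcal A\Phi)_H\,dt=\langle U_0,\Phi(0)\rangle+\int_0^Tf(t)\varphi_x(0,t)\,dt
\end{equation}
for all $\Phi\in L^2(0,T;D(\mathcal A))\cap H^1(0,T;H)$ with $\Phi(T)=0$.
\end{definition}

From now on we write $\eta_n=\langle U_0,Z_n\rangle$.

\begin{proposition}\label{wp}
For $U_0\in\mathcal H$ and $f\in L^2(0,T)$, System \eqref{sys} has exactly one solution by transposition. It is $U=\sum_nc_nZ_n$, where
\begin{equation}\label{duhamel}
c_n(t)=e^{-\lambda_nt}\Big(\eta_n+\sigma_n\int_0^te^{\lambda_ns}f(s)\,ds\Big).
\end{equation}
It belongs to $C([0,T];\mathcal H)$, and $\max_t\|U(t)\|_{\mathcal H}\le Ce^{\omega T}(\|U_0\|_{\mathcal H}+\|f\|_{L^2})$.
\end{proposition}

\begin{proof}
For $\varphi\in H^2(0,1)$ with $\varphi(0)=0$ we have
\begin{equation}\label{trace}
\varphi'(0)=\varphi(1)-\int_0^1(1-x)\varphi''\,dx .
\end{equation}
Also, $\|\Phi(0)\|_{H_1}^2\le\int_0^T(\|(\omega-\mathcal A)\Phi\|_H^2+\|\Phi'\|_H^2)\,dt$ for every test function, as one sees mode by mode from $\psi(0)^2=-2\int_0^T\psi\psi'\,dt$ when $\psi(T)=0$. So both sides of \eqref{transp} are continuous in $\Phi$, and it suffices to test with $\Phi=\psi(t)Z_n$. For these test functions, \eqref{transp} says that $c_n=(U,Z_n)_H$ solves $c_n'+\lambda_nc_n=\sigma_nf$ with $c_n(0)=\eta_n$. This is \eqref{duhamel}.

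It remains to sum the series. By \eqref{trace}, $\sigma_n=((0,d/a),Z_n)_H+\lambda_n((1-x,0),Z_n)_H$, so Bessel's inequality gives $\sum_n\sigma_n^2\kappa_n^{-2}\le C$. Since $e^{-\lambda_nt}\le e^{\omega T}e^{-\kappa_nt}$ on $[0,T]$, the Young and Cauchy--Schwarz inequalities give
\[
\|c_n\|_{L^2}^2+\kappa_n^{-1}\max_tc_n(t)^2\le Ce^{2\omega T}\big(\kappa_n^{-1}\eta_n^2+\sigma_n^2\kappa_n^{-2}\|f\|_{L^2}^2\big).
\]
The right-hand side is summable. Hence $\sum_nc_nZ_n$ converges in $L^2(0,T;H)$ and in $C([0,T];\mathcal H)$, with the stated bound.
\end{proof}

\section{Null controllability and the moment equations}\label{sec3}
\begin{definition}
A \emph{null control} for $U_0\in\mathcal H$ is a function $f\in L^2(0,T)$ for which the solution of \eqref{sys} satisfies $U(T)=0$.
\end{definition}

By \eqref{duhamel}, $f$ is a null control if and only if
\begin{equation}\label{moments}
\sigma_n\int_0^Te^{\lambda_nt}f(t)\,dt=-\eta_n\qquad\text{for all }n\ge0 .
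\end{equation}
This is the reduction in \cite[Theorem 3.3]{CIMO}. To solve these equations we need one estimate. Note that the function $\rho$ in \eqref{rho} is holomorphic in the strip $S=\{\zeta\in\mathbb C:0<\operatorname{Re}\zeta<T\}$.

\begin{lemma}\label{cauchy}
Let $m$ be holomorphic in $S$, with $|m|\le M$. Then, for every $k\ge0$, the derivative $(\rho m)^{(k)}(t)$ tends to zero at both ends of $(0,T)$, and
\[
|(\rho m)^{(k)}(t)|\le M\,2^k(k!)^2\qquad(0<t<T).
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $t\le T/2$. The disc $|\zeta-t|<t$ then lies in $S$. On this disc, $|\zeta|^2<2t\operatorname{Re}\zeta$, that is, $\operatorname{Re}\frac1\zeta>\frac1{2t}$. Since also $\operatorname{Re}\frac1{T-\zeta}>0$, we get $|\rho(\zeta)|\le e^{-1/(2t)}$ there. Cauchy's estimate gives
\[
|(\rho m)^{(k)}(t)|\le M\,k!\,t^{-k}e^{-1/(2t)} .
\]
This tends to zero with $t$. It is at most $M2^k(k!)^2$, because $s^ke^{-s}\le k!$ for $s=1/(2t)$.
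\end{proof}

Let $V(t)=\sum_n\eta_ne^{-\lambda_nt}Z_n$ be the uncontrolled solution, and let
\[
m_k(t)=\langle V(t),P_k\rangle=\sum_n\eta_ne^{-\lambda_nt}(P_k,Z_n)_H
\]
be its moments. For $t>0$ we have $V(t)=(v(\cdot,t),v(1,t))\in H_1$ by \eqref{norms}, so the series in the next theorem is the one in \eqref{formula}.

\begin{theorem}\label{main}
Let $ad>0$, $b\in\mathbb R$ and $T>0$. For every $U_0\in\mathcal H$, the series
\begin{equation}\label{control}
f=-\frac1I\sum_{k=0}^\infty(\rho\,m_k)^{(k)}
\end{equation}
converges uniformly on $[0,T]$ to a continuous null control for $U_0$. Moreover,
\begin{equation}\label{cost}
\max_{[0,T]}|f|\le Ce^{\omega T+5/T}\|U_0\|_{\mathcal H}.
\end{equation}
\end{theorem}

\begin{proof}
On $S$ we have $|e^{-\lambda_n\zeta}|\le e^{\omega T}$. By \eqref{norms} and the Cauchy--Schwarz inequality, the series defining $m_k$ converges uniformly on $S$. Thus $m_k$ is holomorphic there and, by \eqref{Pk},
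\begin{equation}\label{mk}
|m_k|\le e^{\omega T}\|U_0\|_{\mathcal H}\|P_k\|_{H_1}\le\frac M{(2k)!},\qquad M:=Ce^{\omega T}\|U_0\|_{\mathcal H}.
\end{equation}
Lemma \ref{cauchy} and the inequality $\binom{2k}k\ge4^k/(2k+1)$ give
\begin{equation}\label{terms}
|(\rho m_k)^{(k)}|\le M\,\frac{2^k(k!)^2}{(2k)!}\le M\,\frac{2k+1}{2^k}.
\end{equation}
So \eqref{control} converges uniformly, and $|f|\le6M/I$. Since $\rho\ge e^{-9/(2T)}$ on $[T/3,2T/3]$, we have $1/I\le3T^{-1}e^{9/(2T)}\le6e^{5/T}$, and \eqref{cost} follows.

Now fix $n$, and integrate the $k$-th term of \eqref{control} by parts $k$ times against $e^{\lambda_nt}$. By Lemma \ref{cauchy} there are no boundary terms. Using \eqref{mk} to exchange sum and integral, and then \eqref{taylor}, we obtain
\begin{align*}
\sigma_n\int_0^Te^{\lambda_nt}f(t)\,dt
&=-\frac1I\int_0^T\rho(t)\,e^{\lambda_nt}\,\sigma_n\sum_{k=0}^\infty(-\lambda_n)^k\langle V(t),P_k\rangle\,dt\\
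&=-\frac1I\int_0^T\rho(t)\,e^{\lambda_nt}\langle V(t),Z_n\rangle\,dt
=-\frac{\eta_n}I\int_0^T\rho(t)\,dt=-\eta_n .
\end{align*}
This is \eqref{moments}.
\end{proof}

\begin{remark}
In \cite[Proposition 3.5]{CIMO} the null control is written as a series in a biorthogonal family. That form follows from Theorem \ref{main}. Let $f_n$ be the control \eqref{control} for $U_0=Z_n$, and set
\[
\Theta_n(t)=-\sigma_ne^{\lambda_nT}f_n(T-t).
\]
By \eqref{taylor}, no $\sigma_n$ vanishes, so \eqref{moments} gives $\int_0^T\Theta_n(t)e^{-\lambda_jt}\,dt=\delta_{nj}$. The map $U_0\mapsto f$ is linear and satisfies \eqref{cost}, and $U_0=\sum_n\eta_nZ_n$ in $\mathcal H$. Therefore
\[
f(t)=\sum_n\eta_nf_n(t)=-\sum_n\frac{\eta_ne^{-\lambda_nT}}{\sigma_n}\,\Theta_n(T-t),
\]
uniformly on $[0,T]$. When $\lambda_n=\mu_n^2>0$, the number $\sigma_n$ is the factor $\mu_n/\|Y_n\|_H$ of \cite{CIMO}, up to the choice of sign of $Z_n$.
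\end{remark}

\begin{remark}
The control \eqref{control} is smooth on $[0,T]$, and all its derivatives vanish at $0$ and $T$. Indeed, Lemma \ref{cauchy} bounds $(\rho m_k)^{(k+j)}$ by $M2^j(k+j)^{2j}(2k+1)2^{-k}$, which is summable in $k$ for each $j\ge1$.
\end{remark}

\section{Approximate controls}\label{sec4}
Keeping only the first $N$ terms of \eqref{control} gives a control that depends on $N$ moments of the uncontrolled solution. The resulting error is read off from the proof above.

\begin{proposition}
Under the assumptions of Theorem \ref{main}, let $U^N$ be the solution of \eqref{sys} with initial datum $U_0$ and control $f^N=-I^{-1}\sum_{k<N}(\rho m_k)^{(k)}$. There is a constant $C_T$, depending only on $a,b,d,T$, such that
\[
\max_{[0,T]}|f-f^N|+\|U^N(T)\|_{\mathcal H}\le C_T\,(N+1)\,2^{-N}\|U_0\|_{\mathcal H}\qquad(N\ge1).
\]
\end{proposition}

\begin{proof}
Summing \eqref{terms} over $k\ge N$ gives $|f-f^N|\le I^{-1}M(4N+6)2^{-N}$. Since $f$ is a null control, $U^N(T)$ is the final state produced from the datum $0$ by the control $f^N-f$. Now apply Proposition \ref{wp}.
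\end{proof}

Unlike the controls approximated numerically in \cite[Section 4]{CIMO}, these are not designed to have minimal energy.

\section{Conclusion}\label{sec5}
For $ad>0$, the null controllability of \eqref{sys} in $\mathcal H$ follows from the existence of an eigenbasis, the Taylor series of its elements at the controlled end, and one Cauchy estimate. The argument gives an explicit smooth control, whose cost is at most $Ce^{5/T}$ for $T\le1$. We have not tried to optimize the constant $5$. The proof relies on the fact that an eigenfunction is determined by its eigenvalue and its slope at $x=0$, so it is one-dimensional in nature.

\end{document}
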